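# A short proof of derandomized dimensionality reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Johnson-Lindenstrauss lemma says that a linear map into few dimensions can nearly preserve the lengths of a given list of vectors. Engebretsen, Indyk and O'Donnell showed that such a map can be found deterministically in almost linear time. We give a one-page proof of their theorem that uses no probability. Given $m$ vectors in $\mathbb R^d$ and $\epsilon,F\in(0,1]$, we construct a scaled sign matrix with $k=O(\log(2/F)/\epsilon^2)$ rows, using $O(kdm)$ arithmetic operations. It preserves the squared lengths of all but a fraction $F$ of the vectors within a factor $1+\epsilon$. The only analytic fact needed is that $1+u\ge e^{u-u^2}$ for $|u|\le 1/2$.

## 1 Introduction

Many geometric algorithms begin by moving their input to a space of lower dimension. The usual tool is the *Johnson-Lindenstrauss (JL) lemma* [JL84]: for $n$ points in Euclidean space, $O(\log n/\epsilon^2)$ dimensions suffice to represent all distances within a factor $1+\epsilon$.

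The standard proofs draw a linear map at random. Engebretsen, Indyk and O'Donnell [EIO02] removed the randomness at little cost in time. Given $m\le n^2$ vectors in $\mathbb R^d$, their algorithm runs in time $O(dm(\log n+1/\epsilon)^{O(1)})$. It returns a map into $O(\log(1/F)/\epsilon^2)$ dimensions that preserves the squared lengths of a fraction $1-F$ of the vectors within a factor $1+\epsilon$. They used this theorem to derandomize rounding procedures for semidefinite programs.

In this paper we reprove their theorem, with a bound of $O(dm\log n/\epsilon^2)$ arithmetic operations. The entire proof is Sections 2 and 3 and Appendix A, and it relies on no outside result. Appendix B treats two side issues: the bit lengths of the numbers, and values of $F$ close to $1$.

### 1.1 Our techniques

The squared length of $Av$ is quadratic in the entries of $A$, and this is what makes derandomization laborious. We therefore build a sign matrix one column at a time. All sign columns have the same length, so adding one changes the error in the squared length by an amount that is *linear* in the new signs. Linear forms can be kept small by a greedy rule with multiplicative weights.

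That rule needs a bound on the squared coefficients of the forms. Here the coefficients come from the image of $v$ under the columns chosen so far, and this image is short as long as the error is small. So the invariant we want to maintain supplies the bound needed to maintain it. When the error of a vector becomes large, we abandon the vector. By then its weight is large, and since the total weight never grows, few vectors are abandoned.

### 1.2 Previous work

The proof in [EIO02] applies the method of conditional probabilities to a Gaussian matrix. It has to approximate triple integrals by polynomials and to control the effect of discretizing the entries. Other polynomial time constructions use pseudorandom generators for small space [Siv02] or second-order optimization [TCT24].

The simplest earlier proofs that we know use pessimistic estimators [Rag88]. Bhargava and Kosaraju [BK05] derandomize the sign matrices of Achlioptas [Ach03] entry by entry. Dadush, Guzmán and Olver [DGO18] obtain an estimator from a short proof of the Hanson-Wright inequality. Their result gives more than ours: the matrix is sparse, and it is found faster when the input has $\Omega(d^2)$ nonzero entries. Both proofs must bound the tails of a random quadratic form, turn the bound into an estimator for partially fixed matrices, and show how to evaluate it. Our proof needs no such tail bound, and it treats expansion and contraction by the same calculation.

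Both of our ingredients have appeared before. Identity (2) below, and the device of stopping when the error first becomes large, are in Li's analysis of sequential *random* projections [Li24]. Li combines them with a self-normalized martingale inequality and gives no deterministic construction. Lemma 1 is a variant of Spencer's hyperbolic cosine strategy for balancing games [Spe77]. Its product weights and logarithmic inequality are those of the Prod algorithm [CMS07], and choosing outcomes so that a bettor's capital cannot grow is standard in game-theoretic probability [SV01]. Our contribution is to combine the two ingredients, using a fixed stopping threshold, into a direct proof of the deterministic theorem.

Discrepancy methods also underlie Jain's recent proof of the sharp dimension bound for the JL lemma [Jai26]. That construction is a random walk on matrices, and we do not attempt to match its bound.

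## 2 Preliminaries

We write $v(j)$ for the $j$th coordinate of a vector $v$ and $|v|$ for its Euclidean length. Time is measured by the number of arithmetic operations and comparisons.

Given $v_1,\dots,v_m\in\mathbb R^d$ and $\epsilon,F\in(0,1]$, we seek a $k\times d$ matrix $A$ for which

$$k|v_i|^2\le |Av_i|^2\le k(1+\epsilon)|v_i|^2 \tag{1}$$

fails for fewer than $Fm$ indices $i$. Condition (1) is homogeneous and always holds for the zero vector, so we may assume that the $v_i$ are unit vectors. We may also assume $F\ge 1/m$, because $F=1/m$ already allows no failures.

Our one tool is the following lemma, proved in Appendix A.

**Lemma 1.** *Suppose that in each round $t=1,\dots,T$ we are shown real numbers $x_{1t},\dots,x_{mt}$, which may depend on our earlier answers, and must answer with a sign $\sigma_t\in\{-1,1\}$. There is a deterministic rule, using $O(m)$ operations per round, which guarantees*

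$$\sum_{i=1}^m \exp\Big(\Big|\sum_{t}\sigma_t x_{it}\Big|-\sum_{t}x_{it}^2\Big)\le 2m .$$

## 3 Deterministic dimensionality reduction

Put $\delta=\epsilon/4$ and $k=\lceil 32\,\delta^{-2}\ln(2/F)\rceil$; any larger $k$ also works. We construct a matrix $S\in\{-1,1\}^{k\times d}$ with columns $s_1,\dots,s_d$, and then rescale it.

For each input vector $v$, define its partial image and its error after $j$ columns by

$$y_j=\sum_{l\le j}v(l)\,s_l,\qquad D_j=|y_j|^2-k\sum_{l\le j}v(l)^2 .$$

Thus $D_0=0$ and $D_d=|Sv|^2-k$. Expanding $|y_{j-1}+v(j)s_j|^2$ and using $|s_j|^2=k$ gives

$$D_j-D_{j-1}=2\sum_{r=1}^k S_{rj}\,v(j)\,y_{j-1}(r). \tag{2}$$

Call $v$ *active* in column $j$ if $|D_l|\le\delta k$ for all $l<j$. In that case

$$|y_{j-1}|^2\le k+\delta k\le 2k. \tag{3}$$

**The algorithm.** Fill in $S$ column by column, using one round of Lemma 1 for each entry. In the round for entry $(r,j)$, each of the $m$ input vectors $v$ submits the number

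$$x_{rj}=\begin{cases}\dfrac{\delta}{8}\,v(j)\,y_{j-1}(r)&\text{if $v$ is active in column $j$,}\\[6pt] 0&\text{otherwise,}\end{cases}$$

and the answer becomes $S_{rj}$. The submitted numbers depend only on earlier columns, so this is well defined.

**The analysis.** Call $v$ *bad* if $|D_j|>\delta k$ for some $j\le d$, and let $\tau$ be the first such $j$. A bad vector is active exactly in columns $1,\dots,\tau$. Summing (2) over these columns, and then applying (3), we get

$$\Big|\sum_{r,j}S_{rj}x_{rj}\Big|=\frac{\delta}{16}|D_\tau|>\frac{\delta^2k}{16},
\qquad
\sum_{r,j}x_{rj}^2=\frac{\delta^2}{64}\sum_{j\le\tau}v(j)^2|y_{j-1}|^2\le\frac{\delta^2k}{32}.$$

So each bad vector contributes more than $e^{\delta^2k/32}\ge 2/F$ to the sum in Lemma 1. That sum has positive terms and is at most $2m$. Hence fewer than $Fm$ vectors are bad.

Every other vector has $|D_d|\le\delta k$, that is, $(1-\delta)k\le|Sv|^2\le(1+\delta)k$. Since $\delta\le1/4$, we have $(1+\delta)^2(1-\delta)\ge1$ and $(1+\delta)^3\le1+4\delta$. Therefore $A=(1+\delta)S$ satisfies (1) for all these vectors.

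**The running time.** There are $kd$ rounds, each costing $O(m)$ operations. Updating $y_j$ and $D_j$ costs $O(k)$ per vector and column, so the total is $O(kdm)$. Normalizing the input requires no square roots: $D_j$ and $x_{rj}$ are quadratic in $v$, so we can compute them from the original vector and divide by $|v|^2$.

This establishes our main result.

**Theorem 1.** *Let $v_1,\dots,v_m\in\mathbb R^d$ and $\epsilon,F\in(0,1]$. Using $O(kdm)$ arithmetic operations and comparisons, one can deterministically compute a $k\times d$ matrix $A$ with entries $\pm(1+\epsilon/4)$, where*

$$k=O\big(\epsilon^{-2}\log\min\{2/F,\,2m\}\big),$$

*such that $k|v_i|^2\le|Av_i|^2\le k(1+\epsilon)|v_i|^2$ for more than a fraction $1-F$ of the indices $i$.*

For $m\le n^2$ and $n\ge2$, the running time is $O(dm\log n/\epsilon^2)$. For $F\le3/4$ we have $\log(2/F)=O(\log(1/F))$, so this is Theorem 1 of [EIO02]; larger $F$ is covered in Appendix B.2. Taking the $v_i$ to be the pairwise differences of $n$ points and $F=1/m$ preserves all distances in $O(\log n/\epsilon^2)$ dimensions.

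## References

[Ach03] D. Achlioptas. Database-friendly random projections: Johnson-Lindenstrauss with binary coins. *Journal of Computer and System Sciences*, 66(4):671–687, 2003.

[BK05] A. Bhargava and S. R. Kosaraju. Derandomization of dimensionality reduction and SDP based algorithms. *Workshop on Algorithms and Data Structures*, pages 396–408, 2005.

[CMS07] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

[DGO18] D. Dadush, C. Guzmán, and N. Olver. Fast, deterministic and sparse dimensionality reduction. *Symposium on Discrete Algorithms*, 2018.

[EIO02] L. Engebretsen, P. Indyk, and R. O'Donnell. Derandomized dimensionality reduction with applications. *Symposium on Discrete Algorithms*, 2002.

[Jai26] V. Jain. The sharp dimension bound in the Johnson-Lindenstrauss lemma. arXiv:2608.13782, 2026.

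[JL84] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26:189–206, 1984.

[Li24] Y. Li. Probability tools for sequential random projection. arXiv:2402.14026, 2024.

[Rag88] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

[Siv02] D. Sivakumar. Algorithmic derandomization via complexity theory. *Symposium on Theory of Computing*, 2002.

[Spe77] J. Spencer. Balancing games. *Journal of Combinatorial Theory B*, 23:68–74, 1977.

[SV01] G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

[TCT24] N. Tsikouras, C. Caramanis, and C. Tzamos. Optimization can learn Johnson Lindenstrauss embeddings. *Neural Information Processing Systems*, 2024.

## A Proof of Lemma 1

*Proof of Lemma 1.* Let $g(x)$ be the point of $[-\frac12,\frac12]$ nearest to $x$. The function $g$ is odd, and with $u=g(x)$ we have

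$$1+g(x)\ \ge\ e^{u-u^2}\ \ge\ e^{x-x^2}\qquad\text{for all real }x. \tag{4}$$

The first inequality holds because $\ln(1+u)-u+u^2$ vanishes at $0$, and its derivative $u(1+2u)/(1+u)$ has the sign of $u$ for $u>-\frac12$. The second holds because $x-x^2=\frac14-(x-\frac12)^2$ and $u$ is at least as close to $\frac12$ as $x$ is.

Keep two weights $p_i,q_i$ for each $i$, all initially $1$. On answering $\sigma_t$, update them by

$$p_i\leftarrow p_i\big(1+g(\sigma_tx_{it})\big),\qquad q_i\leftarrow q_i\big(1+g(-\sigma_tx_{it})\big).$$

Since $g$ is odd, the total weight changes by $\sigma_t\sum_i(p_i-q_i)\,g(x_{it})$. The rule is to choose $\sigma_t$ so that this change is not positive, which takes $O(m)$ operations. The total weight therefore never exceeds $2m$.

By (4), the final weights satisfy

$$p_i\ge\exp\Big(\sum_t\sigma_tx_{it}-\sum_tx_{it}^2\Big),\qquad q_i\ge\exp\Big(-\sum_t\sigma_tx_{it}-\sum_tx_{it}^2\Big).$$

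So $p_i+q_i$ is at least the $i$th term of the sum in the lemma. □

## B Two technical remarks

Neither remark is needed for Theorem 1.

### B.1 Finite precision

Suppose the input coordinates are $b$-bit integers and $\epsilon$ is a ratio of two such integers. Then the $y_j$ and $D_j$ of the unnormalized vectors are integral, and each $x_{rj}$ is a ratio of integers with $O(b+\log d)$ bits. Only the weights can become long.

To prevent this, compute the updated weights for both signs, round them *up* to multiples of $1/T$, where $T=kd$, and keep the sign with the smaller total. Rounding up preserves the lower bounds on $p_i$ and $q_i$. The total grows by at most $2m/T$ per round, so Lemma 1 holds with $4m$ in place of $2m$. Section 3 then applies with any $k\ge32\,\delta^{-2}\ln(4/F)$. The algorithm now performs $O(kdm)$ exact operations on integers with $O(b+\log(kdm))$ bits.

### B.2 Values of $F$ close to 1

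The dimension $O(1+\log(1/F)/\epsilon^2)$ is also attainable for $F>3/4$. The case $F=1$ is vacuous, so let $F=1-\eta$ with $0<\eta<1/4$. As before, take the $v_i$ to be unit vectors.

Apply Theorem 1 with failure fraction $1/2$ and accuracy $\epsilon'=\min\{1,\epsilon/(4\eta)\}$. This gives $k=O(1+\eta^2/\epsilon^2)$, which is within the claimed bound because $\eta^2\le\eta\le\ln(1/F)$. More than half of the numbers $|Av_i|^2/k$ lie in $[1,1+\epsilon']$. Cover this range by $\lceil\epsilon'/\epsilon\rceil\le1/(2\eta)$ intervals $[a,a+\epsilon]$ with $a\ge1$. One of these intervals contains at least $\eta m$ of the numbers, and $A/\sqrt a$ satisfies (1) for the corresponding vectors. The extra work is $O(kdm+m/\epsilon)$ operations and one square root.
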